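\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb{R}}

\title{A Short Proof That Iterative Pre-Conditioning Expedites the Gradient-Descent Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns least-squares problems whose data are divided among agents that communicate with a server. Chakrabarti, Gupta and Chopra introduced a gradient method for such problems in which a pre-conditioner is updated along with the estimate. Their main theorem says that its error bound eventually falls below that of distributed gradient descent.

We give a short, self-contained proof of this theorem. In the limit, the method is gradient descent with each eigenvalue of the Hessian replaced by a {\em weighted average} of itself and one interior point of the spectral interval. The averaged eigenvalues avoid the two ends of the interval, which is where gradient descent is slowest. The proof needs no convergence rate for the pre-conditioner, no perturbation estimate and no condition numbers. It works for exactly those step-sizes for which the conclusion is true.
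\end{abstract}

\section{Introduction}

A server is connected to $m$ agents. Agent $i$ owns a matrix $A^i\in\R^{n_i\times n}$ and a vector $b^i\in\R^{n_i}$, and together they seek a solution $x^*$ of
\begin{align}
\operatorname*{minimize}_{x\in\R^n}~\sum_{i=1}^m \frac12\norm{A^i x-b^i}^2. \label{eqn:opt}
\end{align}
Here $\norm{\cdot}$ is the Euclidean norm or, for a matrix, the induced norm. Stack the $A^i$ into a matrix $A$ and the $b^i$ into a vector $b$, and put $H=A^TA$. The gradient of the cost is $Hx-A^Tb$. It vanishes at $x^*$, so it equals $H(x-x^*)$.

The standard method for~\eqref{eqn:opt} is distributed gradient descent (DGD)~\cite{bertsekas}. Chakrabarti, Gupta and Chopra, 2020~\cite{cgc} added an {\em iterative pre-conditioner} to DGD and proved that this eventually gives a smaller error bound. We recall the bound for DGD and their argument before describing a simpler one.

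\subsection{Convergence of DGD}
\label{sub:dgd}

Let $\gamma$ be the smallest and $\lambda$ the largest eigenvalue of $H$, and suppose that $0<\gamma<\lambda$. Put
\begin{align*}
\eta=\frac{2}{\lambda+\gamma},\qquad \rho_{GD}=\frac{\lambda-\gamma}{\lambda+\gamma}.
\end{align*}
In DGD with step-size $\eta$, the server subtracts $\eta$ times the sum of the agents' gradients from its estimate. This multiplies the error by $I-\eta H$. The affine function $h\mapsto 1-\eta h$ equals $\rho_{GD}$ at $\gamma$ and $-\rho_{GD}$ at $\lambda$. Thus $\norm{I-\eta H}=\rho_{GD}$, and
\begin{align}
|1-\eta h|<\rho_{GD}\iff \gamma<h<\lambda. \label{eqn:inside}
\end{align}
Any other step-size increases the modulus at one of the two ends. So $\rho_{GD}$ is the best rate of DGD, and it suffices to compare with DGD at step-size $\eta$.

\subsection{Pre-Conditioning of DGD}

The method of~\cite{cgc} multiplies the gradient by a matrix $K(t)$ that tends to $K^*=(H+\beta I)^{-1}$, where $\beta>0$. Iteration with the fixed matrix $K^*$ is classical, and is known as Riley's method or iterated Tikhonov regularization~\cite{riley}.

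The comparison with DGD in~\cite{cgc} is reached in four stages. One lemma gives a convergence rate for each column of $K(t)$. Another finds the extreme eigenvalues of $K^*H$. A proposition splits the error into a nominal term and a perturbation, and bounds the latter through the Frobenius norm of $K(t)-K^*$. Finally, the nominal rate is compared with $\rho_{GD}$, and the one-step bounds are multiplied separately before and after a threshold index. The formula for the optimal rate in terms of a condition number is imported twice along the way.

The same authors later treated singular $H$~\cite{cgc2}, noisy systems~\cite{cgc3} and general convex costs~\cite{cgc4}. The least-squares analyses in~\cite{cgc2,cgc3} again use a one-step perturbation bound of this kind.

\subsection{Summary of Our Contributions}

We prove the main theorem of~\cite{cgc} directly, without auxiliary lemmas. There are two simplifications.
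\begin{itemize}
\item {\em Averaging replaces the computation of rates.} By~\eqref{eqn:inside}, it is enough that pre-conditioning moves every eigenvalue into the open interval $(\gamma,\lambda)$. One identity, \eqref{eqn:avg} below, shows that it does. We need not find the extreme eigenvalues of $K^*H$, optimize a step-size or compare two formulas for rates.
\item {\em A limit replaces the perturbation analysis.} The inequality in~\eqref{eqn:inside} is strict, so it does not matter how fast $K(t)$ converges. That it converges is a fact about a scalar recursion.
\end{itemize}

The algorithm, the theorem and the role of $K^*$ are due to~\cite{cgc}. The range of $\alpha$ used below appears in~\cite{cgc2}. Our last step multiplies one-step factors, as~\cite{cgc} does, and is the usual argument behind the ratio test; see~\cite{stewart} for products of convergent sequences of matrices in general. To our knowledge, the averaging argument and the exact range of the step-size $\delta$ that it gives are new for this algorithm.

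\section{THE ALGORITHM}

Algorithm~\ref{algo} is the method of~\cite{cgc}, with its column updates collected into matrices. It has three positive parameters $\alpha$, $\beta$ and $\delta$. The initial matrix $K(-1)$ need not be symmetric or commute with $H$.

\begin{algorithm}
\caption{Iterative pre-conditioning~\cite{cgc}}\label{algo}
\begin{algorithmic}[1]
\State Choose any $x(0)\in\R^n$ and $K(-1)\in\R^{n\times n}$
\For{$t=0,1,\ldots$}
\State Given $x(t)$ and $K(t-1)$, each agent $i$ returns
\begin{align*}
g^i&=(A^i)^T\left(A^ix(t)-b^i\right),\\
R^i&=\left((A^i)^TA^i+\tfrac{\beta}{m}I\right)K(t-1)-\tfrac1m I
\end{align*}
\State The server sets $K(t)=K(t-1)-\alpha\sum_i R^i$
\State The server sets $x(t+1)=x(t)-\delta K(t)\sum_i g^i$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

We use the following assumption and notation.

\medskip
\noindent\textbf{Assumption 1}: The matrix $H=A^TA$ has full rank.
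\medskip

\begin{itemize}
\item The eigenvalues of $H$ are $h_1,\ldots,h_n\in[\gamma,\lambda]$.
\item The errors $x(t)-x^*$ of Algorithm~\ref{algo} and of DGD are $z_1(t)$ and $z_2(t)$. Both start from $z(0)=x(0)-x^*$.
\item $E_2(t)=\rho_{GD}^{\,t}\norm{z(0)}$ is the bound on $\norm{z_2(t)}$ given by Section~\ref{sub:dgd}.
\end{itemize}
Since $\sum_i (A^i)^TA^i=H$, the two updates of the server read
\begin{align}
K(t)&=\big(I-\alpha(H+\beta I)\big)K(t-1)+\alpha I, \label{eqn:K}\\
z_1(t+1)&=\big(I-\delta K(t)H\big)z_1(t). \label{eqn:z}
\end{align}
We allow all step-sizes such that
\begin{align}
0<\alpha<\frac{2}{\lambda+\beta},\qquad \eta(\gamma+\beta)<\delta<\eta(\lambda+\beta). \label{eqn:range}
\end{align}
The proof in~\cite{cgc} uses the rates of the tuned step-sizes
\begin{align*}
\alpha^*=\frac{2}{\lambda+\gamma+2\beta},\qquad
\delta^*=2\left(\frac{\lambda}{\lambda+\beta}+\frac{\gamma}{\gamma+\beta}\right)^{-1}.
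\end{align*}
These satisfy~\eqref{eqn:range}. For $\alpha^*$ this is clear. For $\delta^*$, the sum in parentheses lies strictly between $\frac{\lambda+\gamma}{\lambda+\beta}$ and $\frac{\lambda+\gamma}{\gamma+\beta}$.

\subsection{Comparison with DGD}

Theorem~1 of~\cite{cgc} asserts that an upper bound $E_1(t)$ on $\norm{z_1(t)}$ is eventually smaller than $E_2(t)$. The bound is specified in its proof, and has the form $Cr^tE_2(t)$ with $r<1$. We make this part of the statement. We also state two conditions that are implicit there, $\lambda>\gamma$ and $x(0)\neq x^*$. If either fails, then $E_2(t)=0$ for $t\geq1$, and no bound can be smaller.

\medskip
\noindent\fbox{\begin{minipage}{0.47\textwidth}
\begin{theorem}\label{thm:main}
Suppose that Assumption~1 holds, $\lambda>\gamma$, $\beta>0$, and $\alpha,\delta$ satisfy~\eqref{eqn:range}. For every $K(-1)$ there are $C\geq1$ and $r\in(0,1)$ such that, for every $x(0)$ and all $t\geq0$,
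\begin{align}
\norm{z_1(t)}\leq E_1(t):=C\,r^t\,E_2(t). \label{eqn:main}
\end{align}
In particular, if $x(0)\neq x^*$, then $E_1(t)<E_2(t)$ for all $t>t_{sw}:=\ln C/\ln(1/r)$.
\end{theorem}
\end{minipage}}
\medskip

The whole proof is in Appendix~A. It uses nothing from the rest of this section, whose purpose is to show that the short route loses nothing. First, the particular constants of~\cite{cgc} can be recovered from it.

\medskip
\begin{proposition}\label{prop:const}
In the setting of Theorem~\ref{thm:main}, put
\begin{gather*}
\rho=\max_j\Big|1-\frac{\delta h_j}{h_j+\beta}\Big|,\qquad q=\max_j|1-\alpha(h_j+\beta)|,\\
\bar s_t=\rho+\delta\lambda\norm{K(-1)-K^*}_F\,q^{t+1},
\end{gather*}
where $\norm{\cdot}_F$ is the Frobenius norm. Then $\bar s_{\tau+1}<\rho_{GD}$ for all large $\tau$. For any $\tau\geq0$ with this property and all $t\geq 0$,
\begin{align*}
\norm{z_1(t)}\leq\bar s_0\cdots\bar s_{t-1}\norm{z(0)}\leq C\,r^t\,E_2(t),
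\end{align*}
with $r=\bar s_{\tau+1}/\rho_{GD}$ and $C=(\bar s_0/\bar s_{\tau+1})^{\tau+1}$.
\end{proposition}
\medskip

The expressions inside the two moduli are monotone in $h_j$, so each maximum is attained at $\gamma$ or $\lambda$. For $(\alpha^*,\delta^*)$ this gives
\begin{align*}
\rho=\frac{(\lambda-\gamma)\beta}{(\lambda+\gamma)\beta+2\lambda\gamma},\qquad q=\frac{\lambda-\gamma}{\lambda+\gamma+2\beta},
\end{align*}
and $Cr^tE_2(t)$ is then exactly the bound $E_1(t)$ of~\cite{cgc}.

Second, the range~\eqref{eqn:range} cannot be enlarged.

\medskip
\begin{proposition}\label{prop:sharp}
Suppose that Assumption~1 holds, $\lambda>\gamma$ and $\alpha,\beta,\delta>0$. If the conclusion of Theorem~\ref{thm:main} holds, then so does~\eqref{eqn:range}.
\end{proposition}
\medskip

Finally, Theorem~\ref{thm:main} also compares the errors themselves. Let $u$ be a unit eigenvector of $H$ for $\gamma$ or $\lambda$. Then
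\begin{align*}
\norm{z_2(t)}\geq|u^Tz_2(t)|=\rho_{GD}^{\,t}\,|u^Tz(0)|.
\end{align*}
By~\eqref{eqn:main}, $\norm{z_1(t)}/\norm{z_2(t)}$ tends to zero geometrically whenever $u^Tz(0)\neq0$, and so for almost every $x(0)$.

\section{EXAMPLES}

\textit{Example 1.} Let $H=\diag(1,2,3)$ and $\beta=1$. Then $\eta=\rho_{GD}=1/2$, and~\eqref{eqn:range} reads $0<\alpha<1/2$ and $1<\delta<2$. With $\delta^*=8/5$, the averaging~\eqref{eqn:avg} moves the eigenvalues $1,2,3$ to $8/5,\,32/15,\,12/5$, and the limiting rate is $1/5$. If $z(0)=(0,1,0)^T$ and $K(-1)=K^*$, then DGD is exact after one step, whereas $\norm{z_1(t)}=15^{-t}$. So the comparison of the errors, unlike that of their bounds, cannot extend to every $x(0)\neq x^*$.

\medskip
\textit{Example 2.} For the data-set ``bcsstm07'', the values reported in~\cite{cgc} are $\lambda/\gamma\approx5.8\times10^7$ and $\eta\approx3.17\times10^{-7}$. For $\beta=100$, condition~\eqref{eqn:range} is then approximately $0<\alpha<3.17\times10^{-7}$ and $3.2\times10^{-5}<\delta<2$. Thus Theorem~\ref{thm:main} also covers the untuned run in~\cite{cgc}, which has $\alpha=2\times10^{-7}$ and $\delta=1$.

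\section{SUMMARY}

Optimally tuned gradient descent is slowest at the two ends of the spectrum. In the limit, iterative pre-conditioning pulls every eigenvalue toward an interior point, and so away from both ends. This proves the comparison theorem of~\cite{cgc} for every initial pre-conditioner, every $\beta>0$ and the largest possible range of step-sizes.

\section*{APPENDIX}

\subsection*{A. Proof of Theorem~\ref{thm:main}}

An orthogonal change of basis preserves~\eqref{eqn:K}, \eqref{eqn:z} and the norms, so take $H=\diag(h_j)$. Entry by entry, \eqref{eqn:K} is
\begin{align}
K_{jl}(t)=\big(1-\alpha(h_j+\beta)\big)K_{jl}(t-1)+\alpha I_{jl}. \label{eqn:scalar}
\end{align}
The multiplier lies in $(-1,1)$ by~\eqref{eqn:range}, so $K_{jl}(t)$ tends to the fixed point $I_{jl}/(h_j+\beta)$.

By~\eqref{eqn:range}, $\delta=\eta(c+\beta)$ for some $c\in(\gamma,\lambda)$. Therefore $\delta K(t)H\to\eta\diag(\hat h_j)$, where
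\begin{align}
\hat h_j=\frac{(c+\beta)h_j}{h_j+\beta}
=\frac{\beta}{h_j+\beta}\,h_j+\frac{h_j}{h_j+\beta}\,c. \label{eqn:avg}
\end{align}
This is an average, with positive weights, of $h_j\in[\gamma,\lambda]$ and $c\in(\gamma,\lambda)$. Hence $\gamma<\hat h_j<\lambda$, and~\eqref{eqn:inside} gives
\begin{align*}
s_t:=\norm{I-\delta K(t)H}\;\longrightarrow\;\rho:=\max_j|1-\eta\hat h_j|<\rho_{GD}.
\end{align*}

Fix $r$ with $\rho/\rho_{GD}<r<1$. The factors $s_k/(r\rho_{GD})$ are eventually below $1$, so their partial products are bounded by some $C\geq1$, which does not depend on $x(0)$. By~\eqref{eqn:z},
\begin{align*}
\norm{z_1(t)}\leq s_0\cdots s_{t-1}\norm{z(0)}\leq C(r\rho_{GD})^t\norm{z(0)}.
\end{align*}
This is~\eqref{eqn:main}, and $Cr^t<1$ for $t>t_{sw}$. \hfill$\blacksquare$

\subsection*{B. Proof of Proposition~\ref{prop:const}}

The number $\rho$ is the same as in Appendix~A. It is positive because $\gamma/(\gamma+\beta)\neq\lambda/(\lambda+\beta)$. By~\eqref{eqn:scalar}, each step multiplies each entry of $K(t)-K^*$ by a number of modulus at most $q<1$. Hence
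\begin{align*}
s_t\leq\rho+\delta\lambda\norm{K(t)-K^*}_F\leq\bar s_t,
\end{align*}
which gives the first inequality. The sequence $\bar s_t$ is non-increasing with limit $\rho<\rho_{GD}$. So $\bar s_k/\bar s_{\tau+1}$ lies in $[1,\bar s_0/\bar s_{\tau+1}]$ for $k\leq\tau$, and is at most $1$ for $k>\tau$. Multiplying these ratios gives the second inequality. \hfill$\blacksquare$

\subsection*{C. Proof of Proposition~\ref{prop:sharp}}

Take $K(-1)=K^*+aI$ with $a\in\R$, and let $z(0)$ be an eigenvector of $H$ with eigenvalue $h$. By~\eqref{eqn:K}, $K(t)=K^*+a(I-\alpha(H+\beta I))^{t+1}$. So step $t$ of~\eqref{eqn:z} multiplies the error by the scalar
\begin{align}
1-\frac{\delta h}{h+\beta}-a\delta h\big(1-\alpha(h+\beta)\big)^{t+1}. \label{eqn:factor}
\end{align}
For $a=0$, the bound~\eqref{eqn:main} forces $|1-\delta h/(h+\beta)|<\rho_{GD}$, that is, $\eta\gamma<\delta h/(h+\beta)<\eta\lambda$. Taking $h=\gamma$ and $h=\lambda$ gives the two bounds on $\delta$ in~\eqref{eqn:range}.

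Now suppose that $\alpha\geq2/(\lambda+\beta)$, and take $h=\lambda$ and $a=2/(\delta\lambda)$. The last term of~\eqref{eqn:factor} has modulus at least $2$, so~\eqref{eqn:factor} has modulus greater than $2-\rho_{GD}>1$ for every $t$. The error then grows, contradicting~\eqref{eqn:main}. \hfill$\blacksquare$

\end{document}
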